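# The limits of the metric relaxation for clustering with qualitative information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Charikar, Guruswami and Wirth studied a linear program for clustering from pairwise judgments of similarity. We examine how far their bounds for it can be improved.

For maximizing agreements on weighted graphs with $n$ vertices, we show that the integrality gap is
$$\frac12+\Bigl(\frac14+o(1)\Bigr)\frac{\ln\ln n}{\ln n}.$$
The extremal instances come from Ramanujan complexes of large rank. For minimizing disagreements, the gap is at most $(1+o(1))\ln n$, and it exceeds $0.641\ln n$ for infinitely many $n$. Any rounding whose clusters have radius at most $\frac12$ can lose a factor of $0.961\ln n$ against the LP optimum. On unweighted complete graphs, we show that their barrier of $3+1/k$ for cluster-by-cluster analysis with $k$ fixed radii is attained.

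*Keywords:* Correlation clustering; Integrality gap; Minimum multicut; Ramanujan complexes

## 1. Introduction

Suppose that some pairs among $n$ items have been marked similar ($+$) or dissimilar ($-$), each with a confidence $w_{ij}\ge0$. A partition of the items disagrees with a positive edge if it separates the endpoints, and with a negative edge if it does not. MinDisAgree asks for the least weight of disagreements, and MaxAgree for the greatest weight of agreements [4].

Charikar, Guruswami and Wirth [8] relax a partition to a semi-metric $x$ with values in $[0,1]$, whose cost is
$$\sum_{+(ij)}w_{ij}x_{ij}+\sum_{-(ij)}w_{ij}(1-x_{ij}).\tag{1}$$
We write LP for the minimum of (1). If the total weight is $1$, then $1-\mathrm{LP}$ is the corresponding bound for MaxAgree. For either problem, the *integrality gap* is the worst ratio of the true optimum to the relaxed optimum on $n$ vertices.

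The usual bad instance takes an expander for its positive edges and joins distant vertices by negative edges. Its quality depends on how distant those vertices are. A random $D$-regular graph has diameter about $\log_{D-1}n$, whereas rounding arguments leave room for twice that distance. For MaxAgree we show that the whole factor of two can be realized. For MinDisAgree we realize part of it.

### 1.1. Previous and related work

For MaxAgree, [8, Theorem 2] gives instances whose ratio tends to $\frac23$. Expanders push this to $\frac12+o(1)$, as they do for the maximum cut problem [9,19]. We know of no earlier determination of the second term. Semidefinite programming does much better, with a ratio between $0.7818$ and $0.802$ [13].

For MinDisAgree the gap is $\Theta(\log n)$ [8,12], by the multicut techniques of Garg, Vazirani and Yannakakis [14]. The smallest leading constant that we know of is that of the bound $(2+o(1))\ln n$, obtained from the random partitions of Calinescu, Karloff and Rabani [7]. The lower bounds are stated without a constant.

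On complete graphs, [8] obtains a factor of $4$ with one radius, and shows that its analysis cannot beat $3+1/k$ with $k$ radii. Other methods of rounding reach $2.06$ [10].

Our main construction concerns distances in spectral expanders. Chung [11] bounds the diameter by about $\ln n/\ln(1/\lambda)$, where $\lambda$ bounds the nontrivial normalized eigenvalues. For Ramanujan graphs this is about $2\log_{D-1}n$, and Sardari [20] found examples of diameter at least about $\frac43\log_{D-1}n$. The code-based graphs of Alon and Kahale [1] achieve the analogous factor of two for odd girth, but at polynomial degree. We need degree about $\ln^2n$, or constant.

We use the complexes of Lubotzky, Samuels and Vishne [17], whose injectivity radius was studied by Lubotzky and Meshulam [16]. Our distance estimate is a noncommutative form of the Bose–Chowla argument [5]. Kamber and Varjú [15] found a related factor approaching two in the problem of lifting from $\mathrm{SL}_d(\mathbb Z/q\mathbb Z)$.

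### 1.2. Our results

*Maximizing agreements:* Our main result, Theorem 5, determines the gap on weighted graphs up to lower order terms, as stated in the abstract. It also determines what a nearly perfect fractional solution guarantees. Take total weight $1$ and $\mathrm{LP}\le y/\ln n$. The worst possible optimum is then
$$\tfrac12+e^{-(2+o(1))y},$$
where first $n$ and then $y$ tends to infinity. The construction uses the eigenvalue bound of [17], which we quote.

*Minimizing disagreements:* We halve the upper constant, to $(1+o(1))\ln n$ (Theorem 1). For infinitely many $n$ we give unweighted instances of bounded degree with gap above $0.641\ln n$ (Corollary 1). Both bounds also hold for multicut with $k$ pairs, with $k$ in place of $n$.

We do not determine the constant here. We show instead that lowering it below $0.961$ would improve the Moore bound on the girth of cubic graphs. Such an improvement is impossible, unconditionally, for clusters of radius at most $\frac12$ (Theorem 7).

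*Complete graphs:* In the unweighted case, $k$ suitable radii give the factor $3+1/k$ (Theorem 8). Thus [8, Theorem 6] is tight for every $k$.

### 1.3. Organization

Section 2 contains the rounding procedures for general graphs. Section 3 gives the examples that limit them. Section 4 treats complete graphs.

## 2. Rounding on general graphs

In both procedures a vertex $u$ gives each possible center $c$ the weight $e^{-2\alpha x_{cu}}$, where $\alpha$ is slightly more than the logarithm of the number of centers.

### 2.1. MinDisAgree

We use exponential clocks [6], in a form close to the shifted distances of Miller, Peng and Xu [18]. The improvement comes from the estimate in Lemma 1.

Let $T$ be a set of $t\ge2$ vertices that contains all endpoints of negative edges. Put
$$H=1+\tfrac12+\dots+\tfrac1t,\qquad r=\ln(tH^2),\qquad \alpha=r+1.$$

**AlgClocks**

1. Draw independent exponential variables $Z_c$ of mean $1$, for $c\in T$. Repeat until $\max Z_c\le e^r\min Z_c$.
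2. Assign each vertex $u$ to the center $c$ that minimizes $Z_ce^{2\alpha x_{cu}}$.
3. Form one cluster from the vertices assigned to each center.

**Lemma 1.** *Without the repetition in step 1, vertices $u$ and $v$ are separated with probability at most $\tanh(\alpha x_{uv})$.*

**Proof.** We may assume that $K=e^{2\alpha x_{uv}}>1$. Scale the weights of $u$ to numbers $a_c$ with sum $1$. By the triangle inequality, the weights of $v$ can be scaled to $a_cs_c$ with $1\le s_c\le K^2$.

Both vertices choose $c$ when $Z_{c'}\ge Z_c\,(a_{c'}/a_c)\max(1,s_{c'}/s_c)$ for all $c'$. Integrating over $Z_c$, this has probability
$$\frac{a_cs_c}{g(s_c)},\qquad\text{where } g(s)=\sum_{c'}a_{c'}\max(s,s_{c'}).$$

Put $\mu=\sum a_cs_c\in[1,K^2]$. The function $g$ is convex, with $g(1)=\mu$ and $g(K^2)=K^2$. On $[1,K^2]$ it therefore lies below its chord $A+Bs$, and $A,B\ge0$. The function $s/(A+Bs)$ is concave, so it lies above its own chord. Hence the probability of a common center is at least
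$$\frac{(K^2-\mu)/\mu+(\mu-1)}{K^2-1}\ge\frac{2K-2}{K^2-1}=1-\tanh(\alpha x_{uv}).\qquad\square$$

**Theorem 1.** *The expected cost of* AlgClocks *is at most $\ln t+2\ln\ln t+O(1)$ times the cost of $x$. If $T$ contains every vertex, each cluster lies within distance less than $\frac12$ of its center.*

**Proof.** Suppose $u\in T$ chooses $c$. Then $e^{2\alpha x_{cu}}\le Z_u/Z_c\le e^r$, so $x_{cu}\le r/(2\alpha)<\frac12$. A negative edge inside a cluster thus has $1-x_{uv}\ge1/\alpha$, and costs at most $\alpha$ times its contribution to (1).

The largest of at most $t$ clocks has mean at most $H$, and $\Pr[Z_c<z]\le z$. A draw is therefore rejected with probability at most $te^{-r}H=1/H$. By Lemma 1, a positive edge is cut with probability at most $\alpha x_{uv}/(1-1/H)$. Finally, $\alpha/(1-1/H)=\ln t+2\ln\ln t+O(1)$. $\square$

Negative edges of length $1$ are always cut. So the theorem also applies to multicut with $k$ pairs, with $t\le2k$.

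### 2.2. MaxAgree

The better of one cluster and all singletons satisfies half of the weight. A single random hyperplane improves on this when the cost of $x$ is small.

**Theorem 2.** *Let the total weight be $1$, let $x$ have cost at most $\varepsilon=y/\ln n$, and let $0<\theta\le1$. Some clustering has agreement at least*
$$\frac12+\min\Bigl\{\frac\theta4,\ \frac{e^{-(2+6\theta)y}}{4\pi}-\frac{2\varepsilon}{\theta}-n^{-\theta/2}\Bigr\}.$$

**Proof.** Let $P$ be the total positive weight. If $P\le\frac12-\frac\theta4$, singletons suffice, so assume otherwise.

Put $\alpha=(1+\theta)\ln n$ and $W_u=\sum_c e^{-2\alpha x_{cu}}\ge1$, where $c$ runs over all vertices. Give $u$ the unit vector with coordinates $e^{-\alpha x_{cu}}/\sqrt{W_u}$. The inner product of two such vectors is
$$\rho_{uv}=\frac{\sum_c e^{-\alpha(x_{cu}+x_{cv})}}{\sqrt{W_uW_v}}.$$
By the triangle inequality, the numerator is at least $e^{-\alpha x_{uv}}\max(W_u,W_v)$, and each of its terms is at most $e^{-\alpha x_{uv}}$. Thus
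$$e^{-\alpha x_{uv}}\le\rho_{uv}\le ne^{-\alpha x_{uv}}.$$
A random hyperplane keeps $u$ and $v$ together with probability $\frac12+\frac1\pi\arcsin\rho_{uv}$. This lies between $\frac12+\rho_{uv}/\pi$ and $\frac12+\rho_{uv}/2$.

For the positive edges, Jensen's inequality gives
$$\sum_{+(uv)}w_{uv}\rho_{uv}\ge Pe^{-\alpha\varepsilon/P}\ge\tfrac14e^{-(2+6\theta)y},$$
since $(1+\theta)/(1-\theta/2)\le1+3\theta$.

The negative edges shorter than $1-\theta/4$ weigh at most $4\varepsilon/\theta$. Every other negative edge has $\rho_{uv}\le n^{-\theta/2}$. Adding these contributions proves the bound. $\square$

## 3. Limitations on general graphs

### 3.1. Expanders with distant vertices

Let $d$ be an odd prime and $q$ a power of $d$. Let $\phi$ be the map $\xi\mapsto\xi^q$ on $\mathbb F_{q^d}$. Over the ring $R=\mathbb F_q[X,1/X,1/(1+X)]$, let $\mathcal A$ be the cyclic algebra generated by $\mathbb F_{q^d}$ and an element $z$, subject to
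$$z\xi=\phi(\xi)z,\qquad z^d=1+X.$$
It is an order in a division algebra of degree $d$ over $\mathbb F_q(X)$. We write Nrd for the reduced norm. The Cartwright–Steger generators are the following $D=(q^d-1)/(q-1)$ units of $\mathcal A$:
$$b_u=u(1-z^{-1})u^{-1},\qquad u\in\mathbb F_{q^d}^\times/\mathbb F_q^\times.$$

**Theorem 3** (Lubotzky, Samuels and Vishne [17])**.** *Let $m\ge2$ and $q^m>4d^2+1$. There is an irreducible $f\in\mathbb F_q[X]$ of degree $m$ with $\mathcal A/f\mathcal A\cong M_d(\mathbb F_{q^m})$, for which the following holds. The images of the $b_u$ generate $\Gamma=\mathrm{PGL}_d(\mathbb F_{q^m})$, and the operator*
$$(A_1\varphi)(g)=\sum_u\varphi(gb_u)$$
*has norm at most $d\,q^{(d-1)/2}$ on the functions on $\Gamma$ of mean zero.*

This is the Ramanujan property for the first Hecke operator, which is normal. As $d$ is the characteristic, $\mathrm{PGL}_d=\mathrm{PSL}_d$ here, and the only trivial eigenfunctions are constant. The result rests on Lafforgue's theorem and on the Jacquet–Langlands correspondence established in [3].

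Let $U\le\Gamma$ be the subgroup of the $q^m$ matrices $I+cE_{12}$. Its nontrivial elements are hard to reach by balanced words.

**Lemma 2.** *Let $\gamma\in\mathcal A$ be a product, in any order, of $\ell$ generators and $\ell$ inverses of generators. If its image in $\Gamma$ lies in $U\setminus\{1\}$, then $\ell\ge(d-1)m$.*

**Proof.** We bound the degree of a polynomial from above, and then find a large factor of it.

Put $\tau=z^{-1}$ and $Y=\tau^d=1/(1+X)$. Let $\mathcal B=\mathbb F_{q^d}[\tau]$ be the ring of skew polynomials in $\tau$. Each generator belongs to $\mathcal B$ and has degree one.

We claim that $\gamma=P^{-1}Q$ for nonzero $P,Q\in\mathcal B$ of degree at most $\ell$. Start with $P=Q=1$ and read the word from the left.

- A letter $b$ replaces $Q$ by $Qb$.
- For a letter $b^{-1}$, let $s=\deg Q$. Solve $SQ=Q'b$ with $\deg S\le1$ and $\deg Q'\le s$. These are $s+2$ homogeneous linear equations over $\mathbb F_{q^d}$ in $s+3$ coefficients. A nonzero solution has $S,Q'\neq0$, because $\mathcal B$ is a domain. Then $P^{-1}Qb^{-1}=(SP)^{-1}Q'$.

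Generators raise only $\deg Q$, and inverses raise only $\deg P$, each by at most one. This proves the claim.

The ring $\mathcal B$ is a free left $\mathbb F_{q^d}[Y]$-module of rank $d$. Right multiplication by a nonzero $F\in\mathcal B$ has determinant $\mathrm{Nrd}(F)$, and its cokernel has dimension $\deg F$ over $\mathbb F_{q^d}$. Hence $\mathrm{Nrd}(F)$ is a polynomial in $Y$ of degree $\deg F$. Since $\gamma\ne1$, it follows that
$$\mathrm{Nrd}(Q-P)=\mathrm{Nrd}(P)\,\mathrm{Nrd}(\gamma-1)\tag{2}$$
is a nonzero polynomial in $Y$ of degree at most $\ell$.

Now complete $R$ at $f$. Over the completion, $\mathcal A$ becomes a matrix algebra and Nrd becomes the determinant. Modulo $f$ we have $\gamma=a(I+cE_{12})$ for some scalar $a$. The generators are conjugate, so $\mathrm{Nrd}(\gamma)=1$ and $a^d=1$. In characteristic $d$ this forces $a=1$.

Therefore $\gamma-1$ has rank one modulo $f$, and its determinant is divisible by $f^{d-1}$. The place $f$ corresponds to an irreducible polynomial in $Y$ of degree $m$. The $(d-1)$st power of that polynomial divides (2), so $\ell\ge(d-1)m$. $\square$

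**Theorem 4.** *For $d,q,m$ as above, there is a $D$-regular multigraph on at most $2q^{m(d^2-1)}$ vertices with these properties:*

1. *Its second largest normalized eigenvalue is at most $\lambda=d\,q^{-(d-1)/2}$.*
2. *Its vertices are partitioned into classes of size $M=q^m$, and distinct vertices of a class are at distance at least $\Delta=2(d-1)m$.*

**Proof.** Take the vertex set $\Gamma\times\{0,1\}$, and join $(g,0)$ to $(gb_u,1)$ for every $u$. The eigenvalues are the singular values of $A_1$ and their negatives. Theorem 3 and $D\ge q^{d-1}$ give the first property.

The classes are the sets $gU\times\{i\}$. A walk between two vertices of a class has even length $2\ell$ and alternates generators with inverses. Lemma 2 gives the second property. $\square$

If this graph has $N$ vertices, then for fixed $d$ and $q\to\infty$,
$$\Delta\ge\Bigl(\frac{d-1}{d+1}-o(1)\Bigr)\frac{\ln N}{\ln(1/\lambda)}.$$
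So for large $d$, every vertex has many partners at nearly the greatest distance that the spectrum allows.

### 3.2. The integrality gap for MaxAgree

Form an instance from the graph of Theorem 4. Spread weight $\frac12$ evenly over its edges, which are positive. Spread weight $\frac12$ evenly over the pairs inside classes, which are negative.

**Lemma 3.** *This instance has $\mathrm{LP}\le1/(2\Delta)$, and every clustering has agreement at most $\frac12(1+\lambda+1/M)$.*

**Proof.** The solution $x_{uv}=\min\{1,\mathrm{dist}(u,v)/\Delta\}$ pays only for the positive edges, and has cost $1/(2\Delta)$.

Suppose that cluster $i$ holds a fraction $\mu_i$ of the vertices. By the eigenvalue bound, it holds at most a fraction $\mu_i^2+\lambda\mu_i$ of the positive weight. The uncut fraction of positive weight is thus at most $\sum\mu_i^2+\lambda$.

If a class has $m_i$ vertices in cluster $i$, the uncut fraction of its pairs is
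$$\sum_i\frac{m_i(m_i-1)}{M(M-1)}\ge\sum_i\Bigl(\frac{m_i}M\Bigr)^2-\frac1M.$$
By convexity, the average over all classes is at least $\sum\mu_i^2-1/M$. The two estimates give the stated bound. $\square$

**Theorem 5.** (a) *The integrality gap for* MaxAgree *on weighted graphs with $n$ vertices is*
$$\frac12+\Bigl(\frac14+o(1)\Bigr)\frac{\ln\ln n}{\ln n}.$$

(b) *Let $0<\eta<1$, let $y\ge y_0(\eta)$, and let $n\ge n_0(\eta,y)$. Among instances on $n$ vertices with total weight $1$ and $\mathrm{LP}\le y/\ln n$, the least optimal agreement lies between $\frac12+e^{-(2+\eta)y}$ and $\frac12+e^{-(2-\eta)y}$.*

**Proof.** *The examples.* Fix $d$, and let $q$ satisfy $\ln q=o(\ln n)$. Take the largest $m$ with $2q^{m(d^2-1)}\le n$, and pad the instance with isolated vertices. Then $M=n^{\Omega(1)}$, and Lemma 3 gives
$$\mathrm{LP}\le(1+o(1))\frac{(d+1)\ln q}{4\ln n},\qquad \mathrm{OPT}\le\frac12+\frac d2\,q^{-(d-1)/2}+n^{-\Omega(1)}.\tag{3}$$

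For (a), let $q$ be the least power of $d$ with $q^{(d-1)/2}\ge\ln n$. Then $\mathrm{OPT}\le\frac12+O(1/\ln n)$, and
$$\frac{\mathrm{OPT}}{1-\mathrm{LP}}\le\frac12+\Bigl(\frac{d+1}{d-1}+o(1)\Bigr)\frac{\ln\ln n}{4\ln n}.$$
The prime $d$ can be taken as large as we wish.

For (b), choose $d$ with $2(d-1)/(d+1)>2-\eta/2$. Let $q$ be the greatest power of $d$ with $(d+1)\ln q<4y$. For large $n$, (3) gives $\mathrm{LP}\le y/\ln n$ and
$$\mathrm{OPT}\le\tfrac12+d^{(d+1)/2}e^{-(2-\eta/2)y}+o(1).$$
This is below $\frac12+e^{-(2-\eta)y}$ once $y$, and then $n$, is large.

*The guarantees.* Theorem 2 with $\theta=\eta/12$ gives the other half of (b).

For (a), scale the total weight to $1$, put $y=\mathrm{LP}\cdot\ln n$, and fix $0<\theta<\frac14$. If $y\ge(\frac12-2\theta)\ln\ln n$, then $\mathrm{OPT}\ge\frac12$ already gives
$$\frac{\mathrm{OPT}}{1-\mathrm{LP}}\ge\frac12+\frac{\mathrm{LP}}2\ge\frac12+\Bigl(\frac14-\theta\Bigr)\frac{\ln\ln n}{\ln n}.$$
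Otherwise $e^{-(2+6\theta)y}\ge(\ln n)^{\theta-1}$. Theorem 2 then gives $\mathrm{OPT}\ge\frac12+\Omega((\ln n)^{\theta-1})$, which is larger still. $\square$

### 3.3. The integrality gap for MinDisAgree

Large degree is wasteful for MinDisAgree, because an edge can be cut only once. We therefore turn to cubic graphs.

An *$M$-lift* of a graph replaces each vertex by a *fibre* of $M$ vertices, and each edge by a perfect matching between the two fibres. The next lemma is a variant of the known expansion of random lifts [2].

**Lemma 4.** *For every $0<\eta<1$ there is $\delta>0$ with the following property. Call a set* thin *if it has at most $\delta M$ vertices in each fibre. For every $M$, every simple cubic graph has an $M$-lift, on $n$ vertices say, in which any family of disjoint thin sets has at most $(1+3\eta)n$ edges inside its members.*

**Proof.** Choose $\delta\le\frac12$ with $27(2\delta)^\eta\le\eta/2$. Pick the matchings uniformly and independently. Call a vertex *bad* if it lies in a connected thin set $S$ that spans more than $(1+\eta)|S|$ edges.

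Explore such a set, of size $s$, breadth first from the bad vertex. For each of the three edges at each vertex, record one of three instructions: skip it, follow it to a new vertex, or follow it to a vertex already seen. Follow each edge inside $S$ exactly once. The record is a word of length $3s$ with at least $\eta s$ instructions of the third kind.

Now fix a starting vertex and a word, and reveal only the edges that the word follows. Stop if an instruction fails, if an edge would be followed twice, or if the set of seen vertices ceases to be thin. A fresh edge leads to a uniform choice among at least $(1-\delta)M$ vertices, of which at most $\delta M$ have been seen. So the word succeeds with probability at most $(2\delta)^{\eta s}$.

A vertex is thus bad with probability at most $\sum_{s\ge1}27^s(2\delta)^{\eta s}\le\eta$. Fix a lift with at most $\eta n$ bad vertices, and split the given thin sets into components. Each component either spans at most $1+\eta$ edges per vertex, or consists of bad vertices and spans at most $\frac32$ edges per vertex. $\square$

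We place negative edges inside the fibres, as in the reduction from unique games to multicut [21]. This puts their endpoints a whole girth apart.

**Theorem 6.** *For every $0<\eta<1$ there is $M$ such that every simple cubic graph with $N$ vertices and girth $g$ yields an unweighted* MinDisAgree *instance with $n=MN$ vertices, degree $M+2$, and ratio $\mathrm{OPT}/\mathrm{LP}\ge(\frac13-4\eta)g$.*

**Proof.** Take $M\ge(1+1/\eta)/\delta$. The edges of the lift in Lemma 4 are positive, and all pairs inside a fibre are negative.

A positive path between two vertices of a fibre projects to a closed walk without backtracking, so its length is at least $g$. The solution $\min\{1,\mathrm{dist}/g\}$ therefore shows that $\mathrm{LP}\le3n/(2g)$.

Consider a clustering of cost below $n/2$. Call a vertex *crowded* if its cluster has more than $\delta M$ vertices in its fibre. Each crowded vertex meets at least $\delta M-1$ uncut negative edges, so at most $\eta n$ vertices are crowded. Removing them makes every cluster thin and removes at most $3\eta n$ positive edges.

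At most $(1+6\eta)n$ of the $3n/2$ positive edges are therefore uncut. Hence $\mathrm{OPT}\ge(\frac12-6\eta)n$. $\square$

Weiss [22] proved that infinitely many cubic graphs have $g\ge\frac43\log_2N-O(1)$. The Moore bound is $g\le2\log_2N+O(1)$, and as far as we know its constant $2$ has never been lowered. Since $4/(9\ln2)>0.641$, we obtain the following.

**Corollary 1.** *For infinitely many $n$, the gap exceeds $0.641\ln n$ on unweighted instances of bounded degree. If the gap is at most $(c+o(1))\ln n$, then cubic graphs have girth at most $(3c\ln2+o(1))\log_2N$. In particular, any $c<2/(3\ln2)=0.9617\ldots$ would improve the Moore bound.*

These instances have $k=\Theta(n)$ negative edges, all of length $1$ in our fractional solution. So they also give a multicut gap above $0.641\ln k$.

### 3.4. Clusters of bounded radius

For rounding by balls, the same barrier holds with no assumption about girth. The fractional solution in our example is optimal.

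**Theorem 7.** *Fix $0<\rho<1$ and $0<\eta<\frac16$. For infinitely many $n$ there is an unweighted instance, with an optimal solution $x$ of (1), that has the following property. Every clustering whose clusters each lie within $x$-distance $\rho$ of some vertex costs at least*
$$\Bigl(\frac13-2\eta-o(1)\Bigr)\frac{\log_2n}{\rho}\cdot\mathrm{LP}.$$

**Proof.** Let $\Delta\ge4$ be even. The base graph is a honeycomb torus with vertex set $\mathbb Z_{\Delta^2}^2\times\{0,1\}$. It joins $(p,0)$ to $(p+s,1)$ for $s\in\{(0,0),(1,0),(0,1)\}$, and we call $s$ the color of the edge.

Take the lift of Lemma 4 with $M=\lceil3\cdot2^{\rho\Delta}/\delta\rceil$, so that $\log_2n=(1+o(1))\rho\Delta$. Its edges are positive and inherit their colors. Call a path *straight* if it has $\Delta$ edges and alternates two colors. Join the ends of each straight path by a negative edge.

A straight path moves some coordinate of $p$ by $\Delta/2$. Any two consecutive edges move each coordinate by at most one. So straight paths are shortest paths, and $x=\min\{1,\mathrm{dist}/\Delta\}$ has cost $3n/(2\Delta)$.

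To see that $x$ is optimal, close each of the $3n$ straight paths with its negative edge. In any feasible solution, the edges of such a cycle cost at least $1$ in total, by the triangle inequality. Each positive edge lies on $2\Delta$ of these cycles, and each negative edge on at most $6\le2\Delta$. Hence $\mathrm{LP}\ge3n/(2\Delta)$.

A ball of radius $\rho$ has at most $3\cdot2^{\rho\Delta}\le\delta M$ vertices, so the permitted clusters are thin. By Lemma 4 they cut at least $(\frac12-3\eta)n=(\frac13-2\eta)\Delta\cdot\mathrm{LP}$ edges. $\square$

With $\rho=\frac12$ and small $\eta$, the factor exceeds $0.961\ln n$. Thus AlgClocks, with every vertex a center, is asymptotically within four percent of the best rounding of its kind.

## 4. Fixed radii on complete graphs

Let the graph be complete and unweighted, and let $x$ be feasible. The algorithm of [8] takes any vertex $u$ of the unclustered set $S$. It removes either $\{u\}$ or the part of $S$ in a ball around $u$, and repeats.

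Call an edge inside $S$ *settled* if it meets the new cluster. The analysis in [8] charges the mistakes on settled edges to their LP cost. By [8, Theorem 6], it cannot give a factor below $3+1/k$ with $k$ prescribed radii. We show that this limit is reached.

**Theorem 8.** *Let $c=3+1/k$ and $r_i=(k+i)/(3k+1)$ for $1\le i\le k$. For every $S$ and $u\in S$, one of the clusters $\{u\}$ and $\{v\in S:x_{uv}\le r_i\}$ makes at most $c$ times as many mistakes on its settled edges as their LP cost.*

**Proof.** The *excess* of a settled edge is its number of mistakes minus $c$ times its LP cost. Other edges have excess zero. We seek a cluster of total excess at most zero. Put
$$a_v=cx_{uv}-1\in[-1,\,2+1/k],\qquad\psi(a)=\min\{a,\ 2+1/k-a\}.$$

*The singleton.* Edge $uv$ has excess $-a_v$ if it is positive, and $-(2+1/k-a_v)$ if it is negative. So $\{u\}$ works if $\sum_{v\ne u}\psi(a_v)\ge0$. Since $a_u=-1$, we may assume that $\Psi=\sum_{v\in S}\psi(a_v)<0$.

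*The balls.* Choose $i$ uniformly. Vertex $v$ joins the cluster when $a_v\le i/k$; call the probability of this $F(a_v)$. Then $F(a)=1$ for $a\le0$ and $F(a)=0$ for $a>1$. In between,
$$1-a\le F(a)\le1-a+1/k.$$

Consider an edge whose endpoints have values $a\le b$. By the triangle inequality, its expected excess is at most
$$E_+=F(a)-F(b)-F(a)(b-a)$$
if it is positive, and at most
$$E_-=F(b)-F(a)\max\{0,\,1+1/k-a-b\}$$
if it is negative. Let $\chi$ be the indicator of $(0,1]$. We claim that
$$\max(E_+,E_-)\le\psi(a)\chi(b)+\psi(b)\chi(a).\tag{4}$$
The cases are as follows.

| Range | Bound on $E_+$ | Bound on $E_-$ | Right side of (4) |
|---|---|---|---|
| $a\le b\le0$ | $a-b$ | $a+b$ | $0$ |
| $a\le0<b\le1$ | $a$ | $a$ | $a$ |
| $a\le0,\ b>1$ | $1+a-b$ | $0$ | $0$ |
| $0<a\le b\le1$ | $b$ | $F(a)(a+b)$ | $a+b$ |
| $0<a\le1<b$ | $\max\{0,2-b\}$ | $0$ | $\psi(b)$ |
| $1<a\le b$ | $0$ | $0$ | $0$ |

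Summing (4) over all pairs in $S$ bounds the expected total excess by
$$\sum_{v\in S}\chi(a_v)\bigl(\Psi-\psi(a_v)\bigr).$$
Every term is at most zero, because $\Psi<0$ and $\psi>0$ on $(0,1]$. So some radius works. $\square$

Each edge is settled exactly once. Trying the $k+1$ candidates at every step therefore gives a deterministic $(3+1/k)$-approximation, whatever centers are chosen.
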